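# The Exact Cost of Deadlines in Time Window Temporal Logic with Disjunction-Free Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast deterministic automata for time window temporal logic (TWTL) must grow with the deadlines. We consider formulae with negation only on atomic propositions and no disjunction inside a window, and we let a window close as soon as its task is complete. If such a formula has $m$ windows, its deadlines are at most $b$, and everything else is fixed, then it has a deterministic automaton with $O(b^{\lfloor m^2/4\rfloor+1})$ states. For every $m\ge1$, this exponent is attained with windows nested at most two deep. The $O(b^m)$ size of the standard translation is therefore achievable in general only for $m\le3$. Nondeterministic automata can still require $b^{m^2/8-O(m)}$ states. Under the exponential time hypothesis, an exponent quadratic in $m$ is also necessary in the running time of any algorithm for synthesis with given deadlines.

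## I. Introduction

Temporal logics with explicit time bounds state what a robot has to do and by when. Time window temporal logic (TWTL), developed by Vasile, Aksaray and Belta [1], builds such specifications from tasks, concatenation and time windows. For example, four windows describe the following mission:

- after some pickup at $A_0$, reach $A_1$ within one window, and then $A_3$ within a second;
- after the same pickup, reach $A_2$ within a third window;
- finish everything within a fourth.

Much of the appeal of TWTL comes from its automata. For a formula with $m$ windows and deadlines at most $b$, the translation in [1, Sec. VII] produces $O(b^m)$ states. A second construction ignores the deadlines, and monitors them with one counter per window [1, Sec. VIII-A]. The existence of a satisfying trajectory is stated to be decidable in time independent of the deadlines [1, Cor. VIII.4]. These automata are used in multi-agent planning [2], and later work continues to cite independence of the time bounds as an advantage of TWTL [3], [4].

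In this paper, we find the optimal dependence on the deadlines. We treat the formulae accepted by the translation in [1], namely those with atomic negation and no disjunction inside a window. As in that translation, a window closes when its task is complete. When only the deadlines vary, the worst-case exponent of $b$ for deterministic automata is exactly
$$\mu(m)=\lfloor m^2/4\rfloor+1 .$$
The mission above already needs $\Omega(b^5)$ states. Hence, for $m\ge4$, no correct translation meets the size bound of [1], and one counter per window is not enough. The reason is that several attempts at a task may be in progress together, each with several running deadlines.

Clocks and monitor memory have been studied for other timed logics. Alur, Feder and Henzinger [5] showed that one clock per operator suffices in nondeterministic automata for metric interval temporal logic with one-sided intervals. We borrow their idea that one pending obligation can subsume others. Raj Mohan and D'Souza [6] proved clock optimality for each step of an inductive construction. Ferrère [7] determinized automata for regular expressions with non-singular durations using additional clocks. Thati and Roşu [8] proved exponential lower bounds for monitoring metric temporal logic. None of these results determines the exponent for TWTL, and we know of no earlier lower bound on it that exceeds $m$.

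In the setting just described, our contributions are: 1) a translation with $O(b^{\mu(m)})$ states (Thm. VI.2); 2) a matching lower bound for every $m$ (Thm. VII.1); 3) a lower bound with exponent $m^2/8-O(m)$ for nondeterministic automata (Thm. VII.4); and 4) conditional lower bounds with a quadratic exponent for all synthesis algorithms (Thm. VII.5). Sec. VIII shows that a single disjunction inside a window rules out every polynomial bound.

## II. Preliminaries

Let $AP$ be a finite set of atomic propositions and $\Sigma=2^{AP}$. Positions in a word start at $0$. We write $A$ for the symbol $\{A\}$ and call $\emptyset$ *blank*. For $y,D\in\mathbb Z\cup\{\infty\}$, let
$$\langle y\rangle_D=\begin{cases}y&\text{if }y\le D,\\ \infty&\text{otherwise.}\end{cases}$$

We use two standard facts about deterministic and nondeterministic finite automata (DFAs and NFAs) for a language $\mathcal L$.

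- Words $u,u'$ are *equivalent* if $uv\in\mathcal L\Leftrightarrow u'v\in\mathcal L$ for all $v$. The minimal DFA has one state per equivalence class.
- Suppose that $u_xv_x\in\mathcal L$ for all $x\in X$, and that for $x\ne y$ at least one of $u_xv_y$, $u_yv_x$ is not in $\mathcal L$. Then every NFA has at least $|X|$ states [9].

A *transition system* $\mathcal T$ is a finite directed graph with an initial state and a label in $\Sigma$ on each state. Its trajectories are the infinite paths from the initial state. Its size $|\mathcal T|$ counts states and transitions.

The *exponential time hypothesis* (ETH) says that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$. Its strong form (SETH) says that, for each $\varepsilon>0$, some $d$-SAT cannot be solved in time $O(2^{(1-\varepsilon)n})$ [10]. Only Thm. VII.5 uses these hypotheses.

## III. Time Window Temporal Logic

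Formulae are given by
$$\phi::=H^dp\mid\phi_1\wedge\phi_2\mid\phi_1\vee\phi_2\mid\phi_1\cdot\phi_2\mid[\phi_1]^{[a,c]},$$
where $p$ is $\top$, a proposition or a negated proposition, $d\ge0$, and $0\le a\le c$. We abbreviate $H^0p$ to $p$. An occurrence of the last operator is a *window* with *deadline* $c$, and $m(\phi)$ is the number of windows. A formula is in *Disjunction-Free Within* (DFW) form if no window contains a disjunction [1].

Given an infinite word, let $e_\phi(i)$ be the first position after the task $\phi$, started at $i$, is completed. It is $\infty$ if the task fails. Formally, $e_\phi(\infty)=\infty$ and
$$\begin{aligned}
e_{H^dp}(i)&=i+d+1\text{ if }p\text{ holds at }i,\dots,i+d,\text{ and }\infty\text{ otherwise},\\
e_{\phi_1\wedge\phi_2}(i)&=\max(e_{\phi_1}(i),e_{\phi_2}(i)),\\
e_{\phi_1\vee\phi_2}(i)&=\min(e_{\phi_1}(i),e_{\phi_2}(i)),\\
e_{\phi_1\cdot\phi_2}(i)&=e_{\phi_2}(e_{\phi_1}(i)),\\
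e_{[\phi_1]^{[a,c]}}(i)&=\Big\langle\min_{k\ge i+a}e_{\phi_1}(k)\Big\rangle_{i+c+1}.
\end{aligned}$$
The word satisfies $\phi$ if $e_\phi(0)<\infty$.

By induction, the semantics is *causal*: whether $e_\phi(i)$ equals a finite value $y$ depends only on the symbols at $i,\dots,y-1$. Thus the end of every subformula is recognized without look-ahead, as [1, Assump. 1] requires. Let $\mathcal L(\phi)$ be the set of finite words $u$ with $e_\phi(0)\le|u|$. Keeping only the shortest satisfying prefixes would not affect our bounds.

**Remark III.1.** The automata and case studies of [1] start the next task as soon as the task in a window is complete, and the equations above formalize this. The semantic clause printed in [1, Sec. III] instead keeps a window open until its deadline. Under that reading, DFAs are exponential in the deadlines already for two windows (Sec. VIII-B).

## IV. Problem Formulation

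A *template* is a formula whose deadlines are left open. Its propositions, hold durations $d$ and lower bounds $a$ are fixed. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the template, except in exponents of $b$, where they are absolute.

**Problem IV.1 (Translation).** Given a template, find the number of states needed to recognize $\mathcal L(\phi)$, in the worst case over its instances $\phi$ with deadlines at most $b$.

**Problem IV.2 (Synthesis).** Given such an instance $\phi$ and a transition system $\mathcal T$, decide whether some trajectory of $\mathcal T$ satisfies $\phi$.

### Overview of the solution

Consider a window that contains $m-1$ other windows. Without disjunction, attempts at its task cannot overtake each other. For each $q$, only the latest attempt that is still waiting on $q$ windows matters. This attempt can be described by the $m-q$ events in its past, or by deadlines for the $q$ events in its future. Taking the shorter description and adding the outer deadline suggests that
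$$1+\sum_{q=1}^{m-1}\min(q,m-q)=\mu(m)\tag{1}$$
numbers are needed.

Nesting complicates this count. When an inner attempt fails, the enclosing window falls back on a later one, and this changes the start of the next task. Sec. VI shows that the cost of all fallbacks can be charged to values of $q$ for which no attempt exists.

## V. Properties of TWTL

All formulae in this section are disjunction-free. Define
$$\begin{aligned}
\lambda(H^dp)&=d+1,&\lambda(\chi_1\wedge\chi_2)&=\max(\lambda(\chi_1),\lambda(\chi_2)),\\
\lambda([\psi]^{[a,c]})&=a+\lambda(\psi),&\lambda(\chi_1\cdot\chi_2)&=\lambda(\chi_1)+\lambda(\chi_2).
\end{aligned}$$
These numbers depend only on the template.

**Proposition V.1.** *If $i\le i'$ and both $e_\chi(i)$ and $e_\chi(i')$ are finite, then $e_\chi(i)\le e_\chi(i')$. Moreover, $e_\chi(i)\ge i+\lambda(\chi)$, with equality if $e_\chi(i)$ is finite and $m(\chi)=0$.*

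*Proof:* Use structural induction. Maxima, compositions and minima over $k\ge i+a$ preserve monotonicity on finite values, and a deadline only replaces values by $\infty$. The second statement follows by comparing the two recursions. ∎

Fix a formula $\omega$ and a prefix $u$ of length $t$. We assign a *cut* $t_\chi$ to each subformula occurrence $\chi$ of $\omega$, starting with $t_\omega=t$. The left operand of $\chi=\chi_1\cdot\chi_2$ gets the cut $t_\chi-\lambda(\chi_2)$. Every other operand inherits the cut of its parent.

A start $i$ is *early* for $\chi$ if $i+\lambda(\chi)\le t_\chi$, and *late* otherwise. A late start has $e_\chi(i)>t_\chi$. It also has $i>t-\lambda(\omega)$, since $t_\chi-\lambda(\chi)$ never decreases from a formula to an operand.

**Definition V.1 (Rank).** The partial function $r_\chi$ from early starts to $\{0,\dots,m(\chi)\}$ is defined as follows. A value that refers to an undefined value is undefined.

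- For a hold, $r_\chi(i)=0$ if the hold succeeds at $i$. Otherwise it is undefined.
- For $\chi_1\wedge\chi_2$, the rank is $r_{\chi_1}(i)+r_{\chi_2}(i)$.
- For $\chi_1\cdot\chi_2$, it is $r_{\chi_1}(i)+m(\chi_2)$ if $r_{\chi_1}(i)>0$, and $r_{\chi_2}(e_{\chi_1}(i))$ if $r_{\chi_1}(i)=0$.
- For $[\psi]^{[a,c]}$, it is the least defined value $r_\psi(k)$ with $k\ge i+a$, or $m(\chi)$ if there is none. However, it is undefined if this least value is $0$ and $e_\chi(i)=\infty$.

For a window $\chi=[\psi]^{[a,c]}$ with $n=m(\chi)$, let $Q\subseteq\{1,\dots,n-1\}$ be the set of positive values of $r_\psi$. For $q\in Q$, let $k_q$ be the last start of $\psi$ with rank $q$, and put $y_q=e_\psi(k_q)$. Let $y_n$ be the minimum of $e_\psi$ over its late starts, and put
$$g_r=\min\{y_q: q\in Q\cup\{n\},\ q\ge r\}.$$

**Proposition V.2.** *Ranks depend only on $u$. The following hold for every continuation of $u$.*

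*(a) An early start without a rank has $e_\chi(i)=\infty$. A start of rank $0$ has $e_\chi(i)\le t_\chi$, with a value determined by $u$. A start of positive rank has $e_\chi(i)>t_\chi$.*

*(b) The function $r_\chi$ is nondecreasing on its domain.*

*(c) If $i\le i'$ have the same positive rank, then $e_\chi(i)\in\{e_\chi(i'),\infty\}$.*

*(d) If $\chi=[\psi]^{[a,c]}$ and $r_\chi(i)=r>0$, then $e_\chi(i)=\langle g_r\rangle_{i+c+1}$.*

*Proof:* See the Appendix. ∎

## VI. Automata Construction

The states of our DFA are short summaries of prefixes. We describe them as messages from an encoder to a decoder.

### A. Annotation

Keep $\omega$, $u$ and $t$ as in Sec. V. Both parties know the formula, including its deadlines, and measure positions relative to $t$. The encoder sees $u$. The decoder sees the last $\lambda(\omega)$ symbols of $u$ (all of $u$ if it is shorter) and the continuation. Hence the decoder can evaluate every subformula at every late start.

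A message consists of *stamps*, each a position or $\infty$, and of discrete data whose size is independent of $t$ and the deadlines. We count only the stamps.

**Definition VI.1 (Query).** Let $n=m(\chi)$. A *query* to $\chi$ is a list of items $(i_j,D_j)$, $1\le j\le s$. The starts $i_1\le\dots\le i_s$ have positive ranks $r_1\le\dots\le r_s$, and the *caps* satisfy $D_1\le\dots\le D_s\le\infty$. Put $r_{s+1}=n$. The decoder must answer item $j$ with
$$z_j=\langle e_\chi(i_j)\rangle_{D_j}.$$
Each item has one of three types and a price.

- For a *known* item, the decoder is given $i_j$ and $D_j$ for free. The price is $n-r_j$.
- An *exact* item has price $r_j$ if $r_j=r_{j+1}$, and $r_j+1$ otherwise.
- A *lax* item is allowed only if $j<s$ and $r_j<r_{j+1}$. Its price is $r_j$. If $e_\chi(i_j)=e_\chi(i_{j+1})$, the decoder may *suppress* the item by answering $\infty$.

A *gap* is a number $q\in\{1,\dots,n-1\}$ that is not the rank of an item. Its price is $w_n(q)=\min(q,n+1-q)$.

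**Proposition VI.1.** *Every query can be answered, for all continuations, from one message whose number of stamps is at most the total price of the items and gaps. The size of the discrete data is bounded in terms of $s$ and the template.*

### B. Operators

We prove Prop. VI.1 by induction on $\chi$. The discrete data record the ranks and types in all recursive queries, and the items they come from. An empty query needs no message, which covers all formulae without windows.

**1) Within.** Let $\chi=[\psi]^{[a,c]}$ and $D'_j=\min(D_j,i_j+c+1)$. These numbers are nondecreasing, and $z_j=\langle g_{r_j}\rangle_{D'_j}$ by Prop. V.2(d).

Discard from $Q$ the ranks below $r_1$. The set $Q$ still contains every $r_j<n$. For $q\in Q$, let $j(q)$ be the last item with $r_{j(q)}\le q$. We query $\psi$ with the items $(k_q,D'_{j(q)})$, $q\in Q$. The encoder sends $D'_j$ for each exact outer item and chooses the inner types as follows.

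- If $q=r_{j(q)}$ and $j(q)$ is known, it sends $k_q$ and makes $q$ known. This costs $1+(n-1-q)$, the price of $j(q)$.
- If $q=r_{j(q)}$ and $j(q)$ is not known, it makes $q$ lax. Since $r_{j(q)}<r_{j(q)+1}$, the price of $j(q)$ covers the cost $q$ and, if it was sent, the stamp $D'_{j(q)}$.
- If $q$ is an outer gap, it either makes $q$ lax, at cost $q$, or sends the start and the cap and makes $q$ known, at cost $2+(n-1-q)$. The cheaper choice costs $w_n(q)$.

Every remaining exact item pays for its own stamp. Each inner gap $q\le n-2$ is an outer gap outside $Q$, and $w_{n-1}(q)\le w_n(q)$. Finally, if the last inner item was made lax, we make it exact. This adds to the cost only if $\max Q<n-1$, and then the unused outer gap $n-1$ pays for the extra stamp.

For decoding, let $\tilde y_q\in\{y_q,\infty\}$ be the inner answers. Put $\tilde y_n=y_n$, which the decoder computes itself. By Prop. V.1, the finite values $y_q$ are nondecreasing in $q$.

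Fix $j$ and write $g=g_{r_j}$. If $z_j$ is finite, let $q^*\ge r_j$ be the largest index with $y_{q^*}=g$. Then
$$\tilde y_{q^*}=g.\tag{2}$$
Indeed, if $q^*<n$, its cap is at least $D'_j$, and its maximality prevents suppression. It follows that
$$z_j=\Big\langle\min_{q\ge r_j}\tilde y_q\Big\rangle_{D'_j},$$
whether or not $z_j$ is finite. This answers the known and exact items.

For a lax item, the decoder answers
$$P=\min\{\tilde y_q:q\in Q,\ r_j\le q<r_{j+1}\}.$$
All these inner items have cap $D'_j$. If $P$ is finite, then $g\le P\le D'_j$. If we had $g<P$, then $q^*$ would precede the index attaining $P$, and (2) would give $P\le g$. Hence $P=g=z_j$. If $P=\infty$ but $z_j$ is finite, then (2) gives $q^*\ge r_{j+1}$. In that case $e_\chi(i_{j+1})=g=e_\chi(i_j)$, so suppression is allowed.

**2) Concatenation.** Let $\chi=\chi_1\cdot\chi_2$ and $n_h=m(\chi_h)$. If $r_{\chi_1}(i)>0$, then $e_{\chi_1}(i)$ is infinite or late for $\chi_2$, so the decoder can apply $e_{\chi_2}$ to it.

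If $n_2=0$, we pass the query to $\chi_1$ with the caps reduced by $\lambda(\chi_2)$, and apply $e_{\chi_2}$ to the answers. If $n_1=0$, we pass it to $\chi_2$ with the starts increased by $\lambda(\chi_1)$. Both steps are correct by Prop. V.1 and preserve all prices.

Now let $n_1,n_2\ge1$. Items with $r_j>n_2$ go to $\chi_1$ with the same types and infinite caps. The decoder applies $e_{\chi_2}$ and then the cap $D_j$. Known items keep their price. The price of any other item falls by $n_2$, which pays for sending $D_j$.

Items with $r_j\le n_2$ go to $\chi_2$ with the same types and caps. Their starts $e_{\chi_1}(i_j)$ are nondecreasing by Prop. V.1. No price increases. The price of a known item falls by $n_1$, which pays for sending its new start. If the last of these items is lax, we make it exact. This adds a stamp only if its rank is below $n_2$, and then the outer gap $n_2$ pays.

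A gap $q$ of the query to $\chi_2$ is charged to the outer gap $q$. A gap $q$ of the query to $\chi_1$ is charged to the outer gap $q+n_2$. These outer gaps are distinct, differ from $n_2$, and have prices at least as large.

**3) Conjunction.** Let $\chi=\chi_1\wedge\chi_2$ and $n_h=m(\chi_h)$. Put
$$p_0=(0,0),\qquad p_j=(r_{\chi_1}(i_j),r_{\chi_2}(i_j)),\qquad p_{s+1}=(n_1,n_2).$$
Both coordinates are nondecreasing in $j$.

We copy item $j$ to each operand in which it has positive rank. Copies of known items are known. If $j$ is lax and $p_j,p_{j+1}$ differ only in coordinate $h$, then its copy in $\chi_h$, if any, is lax. All other copies are exact.

The decoder returns the maximum of the answers to the copies. By Prop. V.2(a), this is $z_j$ unless a copy is suppressed. If a copy is suppressed, items $j$ and $j+1$ have equal completion times in that operand and equal ranks in the other. By Prop. V.2(a) and (c), $e_\chi(i_j)\in\{e_\chi(i_{j+1}),\infty\}$, so the answer $\infty$ is allowed.

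The copies of an item cost at most its price, with one exception. If $j$ is not known and $p_j,p_{j+1}$ differ in both coordinates, they may cost up to two more.

To pay for this, join each $p_j$ to $p_{j+1}$ by unit steps, first horizontally and then vertically. The resulting path has one point with each coordinate sum $0,\dots,n$. The sums at points other than the $p_j$ are exactly the outer gaps.

A gap $q$ of the query to $\chi_1$ corresponds to an interior point $(q,y)$ of a horizontal segment, and $w_{n_1}(q)\le w_n(q+y)$. Gaps of the query to $\chi_2$ are charged in the same way to vertical segments. In the exceptional case, the corner between $p_j$ and $p_{j+1}$ is still unused. Its coordinate sum lies between $2$ and $n-1$, so its price is at least two. This completes the proof of Prop. VI.1. ∎

### C. Correctness and complexity

**Theorem VI.2.** *Fix a DFW template with $m\ge1$ windows. Every instance with deadlines at most $b$ has a DFA with $O(b^{\mu(m)})$ states, which can be built in time $O(b^{\mu(m)+O(1)})$. Problem IV.2 can be solved in time $O(|\mathcal T|\,b^{\mu(m)+O(1)})$.*

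*Proof:* Finite values of $e_\phi(0)$ are at most some $T=O(b)$. Prefixes of length at least $T$ therefore need only an accepting and a rejecting sink. Let $u$ have length $t<T$.

Call the outermost windows of $\phi$, and the holds outside all windows, its *components*. They are disjunction-free. In the evaluation of $e_\phi(0)$, each component $\omega$ has a single start $i\le\infty$. By causality, $u$ determines whether $i\le t$, and if so determines $i$.

The *summary* of $u$ contains its last $\max_\omega\lambda(\omega)$ symbols. For each component with $i\le t$, it also contains a message that determines $\max(t,e_\omega(i))$. Discrete data suffice if $i$ is late, has no rank, or has rank $0$.

Otherwise, $\omega=[\psi]^{[a,c]}$ and $i$ has rank $r>0$. Let $n=m(\omega)$. We send $r$ and the stamp $i+c+1$, and query $\psi$ with the items $(k_q,\infty)$ for $q\in Q$, $q\ge r$. Each item is made lax at cost $q$, or known by sending $k_q$ at total cost $n-q$, whichever is cheaper. The last item, if lax, is made exact. As in (2), the minimum of $y_n$ and the answers is $g_r$, which gives $e_\omega(i)$.

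Each item or gap $q$ costs $\min(q,n-q)$. Making the last item exact adds a stamp only when $n-1$ is neither an item nor a gap, so that the term for $q=n-1$ is unused. By (1), the component needs at most $\mu(n)$ stamps.

The summary and the continuation determine $\max(t,e_\phi(0))-t$. This holds because $\max(t,\cdot)$ commutes with minima and maxima, and the decoder can evaluate any component that starts after $t$. Thus prefixes with equal summaries are equivalent.

For $x,y\ge1$ we have $\mu(x)+\mu(y)\le\mu(x+y)$. This is immediate for $x=y=1$, and follows from $xy/2\ge1$ otherwise. Hence a summary has at most $\mu(m)$ stamps. Each finite stamp is within $O(b)$ of $t$, so there are $O(b^{\mu(m)})$ summaries.

To build the DFA, keep one representative prefix for each summary found. Append each symbol to it and compute the new summary, or go to a sink if the length reaches $T$. For a fixed template, this takes polynomial time of absolute degree per transition. The state reached on any word has an equivalent representative, so the DFA is correct. For synthesis, we search its product with $\mathcal T$ for a reachable accepting state from which an infinite path continues. ∎

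## VII. Lower Bounds

### A. Deterministic automata and monitors

**Theorem VII.1.** *For every $m\ge1$ there is a template $\alpha_m$ with $m$ windows, nested at most two deep and without disjunction or negation, for which DFAs need $\Omega(b^{\mu(m)})$ states.*

*Proof:* For $m=1$, take $[A_0]^{[0,b]}$, for which the blank prefixes of lengths $0,\dots,b$ are inequivalent. For $m\ge2$, put
$$n=m-1,\qquad k=\lceil n/2\rceil,\qquad N=\lfloor b/(15n^2)\rfloor,\qquad c=3n^2N,$$
where $b$ is large enough that $N\ge1$. Let $W_h=[A_h]^{[0,c]}$ and
$$\alpha_m=\Big[A_0\cdot\bigwedge_{h=1}^{k}(W_h\cdot W_{h+k})\Big]^{[0,5c]},$$
where $W_{2k}$ is omitted if $n$ is odd. Put $\pi(h)=\max(h-k,0)$. The window $W_h$ starts just after an occurrence of $A_{\pi(h)}$. If that occurrence is at position $x$, then $W_h$ needs an $A_h$ by position $x+c+1$.

A *cell* for $A_g$ is a word of length $N$ that is blank except for one $A_g$. *Block* $p$ consists of $n$ blanks followed by cells for $A_0,\dots,A_{p-1}$. Our prefixes consist of between $0$ and $N-1$ blanks, followed by blocks $n,n-1,\dots,1$. They have length at most $c$.

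In block $p$, we choose the position of $A_g$ in its cell freely if
$$g\in\{\pi(h):\pi(h)<p\le h\le n\},$$
and fix it otherwise. This set is $\{0,\dots,p-1\}$ for $p\le k$, and $\{p-k,\dots,n-k\}$ for $p>k$. Its size is $\min(p,m-p)$. By (1), there are $N^{\mu(m)}$ prefixes. We show that any two of them, $u$ and $u'$, are inequivalent.

Suppose first that they differ in a block. Align their right ends, so that their blocks occupy the same positions. For some $\pi(h)<p\le h$, the symbol $A_{\pi(h)}$ of block $p$ is at $x$ in $u$ and at $x'$ in $u'$, say with $x<x'$. Let $s$ be the first position of block $p$. Let the continuation $v$ be blank except for:

- $A_g$ at position $s+c+g$, for each $g\in\{p,\dots,n\}\setminus\{h\}$;
- $A_h$ at position $x'+c+1$;
- $A_{h+k}$ at position $x'+c+2$, if $h+k\le n$.

These positions are distinct and lie after the prefixes.

In $u'v$, the attempt from the $A_0$ of block $p$ succeeds. Its windows $W_g$ with $g<p$ finish inside the block. Those still running at the end of the block accept any position up to $s+n+c+1$, and $W_h$ is met exactly on time. Each remaining window finishes at most $k$ positions after its predecessor. All of this happens by absolute position $2c+2\le5c$.

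In $uv$, every attempt fails:

- The attempt from block $p$ misses the deadline of $W_h$.
- An attempt from a block $p'>p$ needs $A_{p'}$ by position $s+c$, and the next one comes later.
- An attempt from a block $p'<p$ needs $A_{p-1}$, which never occurs again.

Finally, suppose that only the initial padding differs, with $|u|<|u'|$. Append blanks and then $A_0A_1\cdots A_n$, so that $A_n$ is at absolute position $5c$ in $uv$. Then $uv$ is accepted. The word $u'v$ has no $A_n$ by position $5c$ and is rejected. ∎

The mission in Sec. I is $\alpha_4$. The theorem also applies to the *minimal temporal relaxation* of a word [1]. This is the least value of $\max_j\tau_j$ such that the word satisfies the formula once each deadline $c_j$ is replaced by $c_j+\tau_j$.

**Corollary VII.2.** *A deterministic one-pass algorithm that decides satisfaction of $\alpha_m$, or computes its minimal temporal relaxation, needs $\mu(m)\log_2b-O(1)$ bits in the worst case. If its memory is a finite control independent of $b$ and counters with $O(b)$ values, it needs $\mu(m)$ counters.*

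*Proof:* Increasing a deadline in $\alpha_m$ does not change any finite completion time of a window $W_h$. Satisfaction is therefore monotone in the deadlines, and it holds exactly when the minimal relaxation is at most $0$. So either algorithm must reach different configurations on the $N^{\mu(m)}$ prefixes above. ∎

### B. Copying quadratically many numbers

An NFA for $\alpha_m$ can guess the successful attempt and forget the others. We now give a formula that checks many attempts at once.

Let $k\ge3$ be odd, let $N,M\ge1$, and put
$$L=N+2,\quad J=M(k-1),\quad b=(J+2k)kL,\quad \ell_h=(2h-1)(k-1)L.$$
Define
$$\begin{aligned}
\psi_1&=A_1\cdot[A_k]^{[0,\ell_1-1]},\\
\psi_h&=A_h\cdot\big[\psi_{h-1}\cdot[A_{k+1-h}]^{[0,kL]}\big]^{[0,\ell_h-1]}\qquad(2\le h\le k),\\
\beta_m&=\big[S\cdot[\psi_k]^{[0,2k^2L]}\cdot R\big]^{[0,b]}\cdot E .
\end{aligned}$$
The formula $\beta_m$ has $m=2k+1$ windows, largest deadline $b$, and no disjunction or negation. Its template depends only on $k$.

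A *schedule* is a word divided into rounds $0,1,\dots$, each consisting of $k$ slots of length $L$. In each round, $A_h$ holds exactly once, at position $1+x$ of the $h$-th slot, for an *offset* $x\in\{0,\dots,N-1\}$. The other propositions are placed as follows:

- $S$ holds at the first position of the rounds $0,2,\dots,J-2$ and $J+1$;
- $R$ holds throughout the odd rounds;
- $E$ holds throughout round $J+2k-1$.

Let *event* $(j,h)$ be the occurrence of $A_h$ in round $j+k-h$. Write $P(j,h)$ for its position and $x(j,h)$ for its offset. For $0\le g\le M$, *generation* $g$ consists of the events with $j$ even and $g(k-1)\le j<(g+1)(k-1)$. We require all other events to have offset $0$. Each generation has
$$K=\frac{k(k-1)}2=\frac{(m-1)(m-3)}8$$
events.

The map $\sigma(j,h)=(j+k-1,\,k+1-h)$ is a bijection from each generation to the next. We use it to identify coordinates, and write $\mathbf x_g\in\{0,\dots,N-1\}^K$ for the offsets of generation $g$. Counting slots gives
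$$P(\sigma(j,h))-P(j,h)=\ell_h+x(\sigma(j,h))-x(j,h).\tag{3}$$

**Proposition VII.3.** *A schedule satisfies $\beta_m$ if and only if $\mathbf x_0\ge\mathbf x_1\ge\dots\ge\mathbf x_M$ componentwise. The outcome is decided by its first $b$ symbols.*

*Proof:* We claim that, for $j\ge0$,
$$e_{\psi_h}(P(j,h))=\begin{cases}P(\sigma(j,h))+1&\text{if }x(\sigma(j,f))\le x(j,f)\text{ for all }f\le h,\\ \infty&\text{otherwise.}\end{cases}$$
For $h=1$, the next $A_k$ is the event $\sigma(j,1)$, and the claim follows from (3).

For $h>1$, the task inside the window can start only at events $(j',h-1)$ with $j'\ge j$. If $\psi_{h-1}$ succeeds there, it finishes with $\sigma(j',h-1)$. The next $A_{k+1-h}$ is $\sigma(j',h)$, which is $k-1$ slots later and meets the deadline $kL$. For $j'>j$, this event is at least $\ell_h+kL-N>\ell_h$ positions after $(j,h)$, which is too late. For $j'=j$, it is in time exactly when $x(\sigma(j,h))\le x(j,h)$. This proves the claim.

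Call $j$ *good* if the inequalities hold for all $f\le k$. Every odd $j$ is good, since $k-1$ is even and all offsets involved are zero. Let $j^*\in\{j,j+1\}$ be the least good index that is at least $j$.

After an $S$ in round $j$, the window around $\psi_k$ finishes with the event $\sigma(j^*,k)$. This event lies in the first slot of round $j^*+2k-2$, within the deadline $2k^2L$. The next two positions belong to the same round. Hence the test $R$ succeeds exactly when $j^*$ is odd.

The attempt from round $J+1$ therefore always succeeds. It ends in round $J+2k-1$, where $E$ holds. An attempt from an even round $j<J$ succeeds exactly when $j$ is not good. In that case it closes the outer window in an earlier round, where $E$ fails. So $\beta_m$ holds exactly when all of $0,2,\dots,J-2$ are good, which is the stated condition. By causality, the first $J+2k$ rounds decide the outcome. ∎

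### C. Nondeterministic automata and synthesis

**Theorem VII.4.** *For $m\ge7$ with $m\equiv3\pmod4$, NFAs for the template $\beta_m$ need $\Omega(b^{(m-1)(m-3)/8})$ states.*

*Proof:* Take $M=2$, so that $b=\Theta(N)$. Generation $0$ lies before round $2k-2$, and generation $2$ begins in that round. For each $\mathbf x$, take the first $b$ symbols of the schedule with $\mathbf x_0=\mathbf x_1=\mathbf x_2=\mathbf x$. Split them into $u_{\mathbf x}v_{\mathbf x}$ just before round $2k-2$.

By Prop. VII.3, $u_{\mathbf x}v_{\mathbf x}$ is accepted, and $u_{\mathbf x}v_{\mathbf y}$ is accepted only if $\mathbf x\ge\mathbf y$. For $\mathbf x\ne\mathbf y$, one of the two mixed words is thus rejected. Every NFA has at least $N^K$ states. ∎

The next result applies to all algorithms, whether or not they use automata. Its proof packs variables into groups and propagates their values monotonically, a method we take from Lokshtanov, Marx and Saurabh [11].

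**Theorem VII.5.** *Consider Problem IV.2 for the fixed template $\beta_m$, where $m\equiv3\pmod4$.*

*(i) Under ETH, there is $\gamma>0$ such that, for all sufficiently large $m$, it cannot be solved in time $O((|\mathcal T|+b)^{\gamma m^2})$.*

*(ii) Under SETH, for all $0<\varepsilon<1/8$ and $C>0$, and all sufficiently large $m$, it cannot be solved in time $O(|\mathcal T|^C\,b^{(1/8-\varepsilon)m^2})$.*

*Proof:* Take a CNF formula with $n$ variables and $M$ clauses. Split the variables into $K$ groups of at most $\lceil n/K\rceil$, and let $N=2^{\lceil n/K\rceil}$. Each vector of offsets then encodes an assignment, and $b=O(MN)$.

We build $\mathcal T$ to generate the first $b$ symbols, followed by blanks, of exactly those schedules in which

1. $\mathbf x_g$ satisfies clause $g$, for $1\le g\le M$;
2. $\mathbf x_0$ and $\mathbf x_M$ have the same coordinate sum.

A state stores the position, the offset chosen for the current slot, and the running difference of the two sums. For each generation in progress, it also stores whether the clause has been satisfied yet. At most two generations are in progress, since generation $g$ lies in rounds $g(k-1),\dots,g(k-1)+2k-4$. We delete the states that cannot reach position $b$ with both conditions met. If this deletes the initial state, the CNF formula is unsatisfiable. The system has size $O((MN)^{C_0})$ and is built within that time, for an absolute constant $C_0\ge1$.

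A satisfying assignment, repeated in every generation, gives a trajectory that satisfies $\beta_m$. Conversely, on such a trajectory, Prop. VII.3 and condition 2 force all $\mathbf x_g$ to be equal. By condition 1, their common value satisfies every clause.

An algorithm as in (i) or (ii) would therefore decide satisfiability in time $\mathrm{poly}(M)\,N^\theta=\mathrm{poly}(M)\,2^{n\theta/K}$, where
$$\theta=C_0(1+\gamma m^2)\quad\text{or}\quad\theta=C_0(1+C)+(1/8-\varepsilon)m^2,$$
respectively. As $m$ grows, $\theta/K$ tends to $8C_0\gamma$ in the first case and to $1-8\varepsilon$ in the second. The first contradicts ETH for small $\gamma$, and the second contradicts SETH. ∎

In particular, under ETH no algorithm achieves the bound of [1, Cor. VIII.4], which is linear in $|\mathcal T|$ for each template.

## VIII. Case Studies

Two examples show why the restrictions in Thm. VI.2 are needed. Both use the $2^c$ prefixes of length $c$ made of blanks and the symbol $A$.

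### A. Disjunction inside a window

Consider
$$\big[A\cdot([B]^{[0,c]}\vee[C]^{[0,c+2]})\cdot D\big]^{[0,2c+4]}.$$
For $0\le x<c$, continue a prefix with $B,C,D$ at positions $x+c+2$, $x+c+3$, $x+c+4$, and blanks elsewhere.

An attempt from before $x$ misses both inner deadlines. An attempt from after $x$ completes the disjunction at $B$, and then fails to see $D$. An attempt from $x$ completes it at $C$ and succeeds. The word is thus accepted exactly when $A$ holds at $x$, and a DFA needs $2^c$ states.

By Thm. VI.2, no single DFW template expresses these formulae with deadlines polynomial in $c$. In particular, the rewriting proposed in [1, Prop. VI.2] does not apply here, because $(\phi_1\vee\phi_2)\cdot\phi_3$ need not be equivalent to $(\phi_1\cdot\phi_3)\vee(\phi_2\cdot\phi_3)$.

### B. Long holds and windows that stay open

For $[A\cdot H^c\top\cdot B]^{[0,2c+2]}$, a continuation with a single $B$ at position $x+c+2$ tests whether $A$ holds at $x$. A DFA again needs $2^c$ states, so hold durations must belong to the template.

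If windows stay open until their deadlines, as in Remark III.1, then $[\top]^{[0,c]}$ can replace $H^c\top$. Under that reading, two windows already force exponential size.

## IX. Conclusion

For DFW formulae whose windows close on completion, we showed that the worst-case number of DFA states grows with the deadlines as $b^{\lfloor m^2/4\rfloor+1}$. The upper bound allows arbitrary nesting, while two levels suffice for the lower bound. The exponent remains quadratic for NFAs and, under ETH, for synthesis with given deadlines. We have not determined the leading constant in these two cases. It lies between $1/8$ and $1/4$ for NFAs, and under SETH the same range applies to synthesis.

## X. Appendix

### Proof of Prop. V.2

We use structural induction. Holds are immediate.

*Conjunction.* Both operands have the cut $t_\chi$, so (a) and (b) are inherited. If $i\le i'$ have equal ranks, then by (b) their ranks agree in each operand. When the total rank is positive, operands of rank $0$ do not affect the maximum, by (a). Applying (c) to the other operands gives (c).

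*Concatenation.* An early start of $\chi$ is early for $\chi_1$. If its rank in $\chi_1$ is $0$, then $e_{\chi_1}(i)$ is determined by $u$ and is early for $\chi_2$. If that rank is positive, then $e_{\chi_1}(i)$ is infinite or late for $\chi_2$. This gives (a). The first case yields ranks at most $m(\chi_2)$ and the second yields larger ranks. By (b) for $\chi_1$, starts of the first kind precede those of the second. Within the first case, (b) and (c) follow from Prop. V.1 and the hypothesis for $\chi_2$. Within the second, they follow from the hypothesis for $\chi_1$.

*Within.* If $i$ is early for $\chi$, then $i+a$ is early for $\psi$. Hence the minimum over $k\ge i+a$ includes every late start of $\psi$. By the hypothesis, this minimum is at most $t_\chi$ exactly when some $k\ge i+a$ has rank $0$, and it is then determined by $u$. This gives (a) and shows that the rank depends only on $u$. Statement (b) holds because the set of starts $k\ge i+a$ shrinks as $i$ grows.

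Now let $r_\chi(i)=r>0$. Every ranked start $k\ge i+a$ has some rank $q\ge r$, and $e_\psi(k)\in\{y_q,\infty\}$ by (c) for $\psi$. Conversely, let $q\in Q$ with $q\ge r$. Then $r<m(\chi)$, so some $k\ge i+a$ has rank $r$. By (b) for $\psi$ and the choice of $k_q$, we have $k_q\ge k$. The minimum of $e_\psi$ over $k\ge i+a$ is therefore $g_r$, which proves (d). Two starts of equal positive rank have the same $g_r$, and the later start has the later deadline. This gives (c). ∎
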